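# An equivalent kernel for least squares splines of large degree

Claude

*Autonomous unpublished manuscript*

*AMS subject classification.* Primary 62G08; secondary 41A15, 31A15, 35R35.

*Key words and phrases.* Nonparametric regression, spline projection kernel, Christoffel function, sine kernel, boundary layer, obstacle problem.

## Abstract

We find the equivalent kernel of the least squares spline on an interval when the order $m$ tends to infinity, at any rate relative to the number of knots. Near every interior point at which the knots satisfy a simple counting condition, the $L_2$ projection kernel agrees with a sinc kernel up to $O((\log m/m)^{1/2})$ times its peak height. The bandwidth is given by the free boundary of an obstacle problem in the plane, and in general it is not the local knot spacing. For equally spaced knots we obtain the bandwidth asymptotically in closed form, uniformly in the number of knots. The formula joins the arcsine law of polynomial regression to the uniform law of fixed degree splines, and it gives the profile of the boundary layer. The kernel and variance approximations carry over to designs whose empirical norm approximates a weighted $L_2$ norm on the spline space. The end points themselves are not treated.

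## 1. Introduction

Suppose that

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $t_i\in[0,1]$ and the errors are centered and uncorrelated, with variance $\sigma^2$. The least squares fit by splines of order $m$ (degree $m-1$) with given knots is linear in the data,

$$\hat g(x)=\frac1n\sum_{i=1}^nK^{LSS}(x,t_i)Y_i .\tag{1.2}$$

Parker and Rice (1985) asked for the kernel to which this weight function is asymptotically equivalent.

Huang and Studden (1992) answered the question for cubic splines with equally spaced knots. In the interior their kernel is that of the $L_2$ projection onto cardinal splines, which is not of translation type. Near the boundary it is the projection kernel $K(x,t)$ of the interval, given through an inverse Gram matrix. For unequal knots they proposed the local knot spacing as the bandwidth. The local theory has since been developed by Zhou, Shen and Wolfe (1998), Huang (2003), and Cattaneo, Farrell and Feng (2020). Schwarz and Krivobokova (2016) obtained explicit interior kernels of every degree for equally spaced knots, and pointed out that a boundary kernel was lacking. In these local asymptotic results the degree is fixed.

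Two extreme cases of growing degree are understood. On the whole line, cardinal spline kernels tend to the sinc kernel (Aldroubi, Unser and Eden, 1992). Lyubarskii and Madych (1994) proved a corresponding result for interpolation at a fixed sequence that generates a Riesz basis of exponentials. In both cases the bandwidth is constant. At the other extreme there are no interior knots. Then $K(x,x)/m$ tends to the arcsine density and the local limit is again the sinc kernel; see Máté, Nevai and Totik (1991) and Lubinsky (2009) for general weights. Between these extremes there are global error bounds with explicit dependence on the degree (Sande, Manni and Speleers, 2021; Yang and Zhang, 2026). We know of no asymptotic formula for the kernel or its diagonal in that range, even for equally spaced knots.

The purpose of this paper is to supply one. We associate with each knot sequence a function $\rho$, and show that for large $m$

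$$K(x,t)\simeq\frac{\sin\pi\rho(x)(x-t)}{\pi(x-t)}\tag{1.3}$$

at interior points satisfying the counting condition (3.1). The error bound does not depend on the number of knots. For $k$ equal cells, and at distance at least a fixed multiple of $\min(1,m/k)$ from the ends, $\rho$ may be replaced by the function with parametric equations

$$\rho=k\Big(1+\frac{\cosh w}{\cosh\gamma}\Big),\qquad 2x-1=\frac{\sinh2w-(w/\gamma)\sinh2\gamma}{\cosh2w-\cosh2\gamma},\qquad -\infty<w<\infty,\tag{1.4}$$

where $\gamma\coth\gamma=\pi^2k/(4m)$.

The proof rests on the observation that the spline space is isometric to a space of polynomials with a weight in the complex plane. The ingredients of this isometry are classical: the Peano representation of B-splines (Curry and Schoenberg, 1966) and the Cauchy wavelet transform (Paul, 1984). We then use the extremal function of weighted potential theory (Saff and Totik, 1997), and the $\bar\partial$ method as applied to weighted polynomials by Berman (2009) and by Ameur, Hedenmalm and Makarov (2010). The remaining work is to show that the free boundary is a graph, with estimates uniform in the knots, and to pass from the plane back to $K$. The reflection argument used for the first step comes from the theory of quadrature domains (Aharonov and Shapiro, 1976). Formula (1.4) was first guessed by the complex characteristics method of Kenyon and Okounkov (2007), on which the proof does not depend.

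Section 2 constructs $\rho$. Section 3 states the equivalent kernel theorems. Section 4 treats limiting knot distributions and equally spaced knots, and Section 5 contains some remarks. The longer proofs are in the appendices.

## 2. The spline projection kernel and a free boundary

Let $m\ge2$ and

$$0=\xi_1=\dots=\xi_m<\xi_{m+1}\le\dots\le\xi_d<\xi_{d+1}=\dots=\xi_{d+m}=1 .$$

We assume that no interior knot occurs more than $m-1$ times. A knot occurring $m$ times would split the problem into two independent ones.

Let $\mathcal S$ be the span of the $d$ B-splines of order $m$ on these knots, extended by zero to $\mathbb R$, with complex coefficients allowed. Let $P$ be the orthogonal projection of $L_2(\mathbb R)$ onto $\mathcal S$, let $K$ be its kernel, and write $K_x=K(x,\cdot)$. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$. Put

$$\omega(z)=\prod_{i=1}^{d+m}(z-\xi_i),\qquad \mu=\frac1m\sum_{i=1}^{d+m}\delta_{\xi_i}.$$

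We call $\mu$ the *knot measure*. For $z=x+iy$ with $y\ne0$, define

$$Tf(z)=\int\frac{f(t)\,dt}{(t-z)^{m+1}},\qquad e_z(t)=\frac{|y|^{m+1/2}}{(t-\bar z)^{m+1}} .$$

Then $\langle f,e_z\rangle=|y|^{m+1/2}Tf(z)$ and $\|e_z\|\le2$.

**Lemma 2.1.** There is a constant $a_m>0$ such that

$$\iint_{\mathbb C}|Tf|^2|y|^{2m-1}dx\,dy=a_m\|f\|^2,\qquad f\in L_2(\mathbb R).\tag{2.1}$$

The image $T\mathcal S$ consists of the functions $q/\omega$ with $q$ a polynomial of degree less than $d$. Every entire $q$ with $\iint|q/\omega|^2|y|^{2m-1}<\infty$ is such a polynomial.

*Proof.* With $\hat f(\lambda)=\int f(t)e^{-i\lambda t}dt$ we have

$$Tf(z)=\frac{i^{m+1}}{m!}\int_0^\infty\lambda^m\hat f(\lambda)e^{i\lambda z}d\lambda,\qquad y>0,\tag{2.2}$$

and similarly for $y<0$ with the negative frequencies. Plancherel's theorem in $x$, followed by integration in $y$, gives (2.1).

By the Peano representation, the transform of the $i$-th B-spline is a multiple of the divided difference of $t\mapsto(t-z)^{-1}$ at $\xi_i,\dots,\xi_{i+m}$. This is a multiple of $\prod_{j=i}^{i+m}(z-\xi_j)^{-1}$, which has the stated form. Since $T$ is injective, a count of dimensions identifies $T\mathcal S$.

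For the last assertion let $R=q/\omega$ and let $|\zeta|$ be large. Average the subharmonic function $\log|R|^2$ over the disc of radius $|\zeta|/2$ about $\zeta$. By Jensen's inequality the mean of $\log(|R|^2|y|^{2m-1})$ is at most $-2\log|\zeta|+O(1)$. The mean of $\log|y|$ is at least $\log|\zeta|-O(1)$. Hence $R(\zeta)=O(|\zeta|^{-m-1/2})$ and $q(\zeta)=O(|\zeta|^{d-1/2})$. □

We now define the bandwidth. Let $\mathcal M$ be the class of finite measures on $[0,1]$ with mass one at each end point and no atom of mass greater than one. It contains all knot measures. For $\mu\in\mathcal M$, of total mass $|\mu|$, put $U_\mu(z)=\int\log|z-t|\,d\mu(t)$. Call $\psi$ *admissible* for $\mu$ if

$$U_\mu-\psi\ \text{ is subharmonic in }\mathbb C,\qquad \psi\ge\log|y|\ \text{ for }y\ne0 .\tag{2.3}$$

The first condition means $\Delta\psi\le2\pi\mu$. For example, $\log|z|$ is admissible. Averaging over the disc of radius $2+|z|$ about $z$ shows that every admissible $\psi$ satisfies

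$$U_\mu(z)-\psi(z)\le(|\mu|-1)\log(2+|z|)+C(|\mu|).\tag{2.4}$$

The upper regularization of the supremum of these subharmonic functions therefore yields a *least* admissible function $\varphi$, which is even in $y$. Define

$$u=\varphi-\log|y|,\qquad h(x)=\inf\{y>0:u(x,y)=0\},\quad 0<x<1,\tag{2.5}$$

and, for a knot measure,

$$\rho(x)=\frac{m}{\pi h(x)} .\tag{2.6}$$

We use the standard regularity of the obstacle problem with a smooth obstacle (Caffarelli, 1998). Off the real axis, $\varphi$ is locally $C^{1,1}$ and $\Delta\varphi=-y^{-2}1_{\{u=0\}}$ almost everywhere.

For $y>0$ the function $e_z$ is a wave packet located at $x$, with frequency close to $m/y$. The next result says that $u$ decides which packets the projection keeps.

**Proposition 2.1.** Let $\mu$ be the knot measure and let $y>0$.

(a) $\|Pe_z\|\le2e^{-mu(z)}$.

(b) If $m^{-1/2}\le\epsilon\le1/4$ and $u=0$ on the disc of radius $2\epsilon y$ about $z$, then $\|e_z-Pe_z\|\le Ce^{-m\epsilon^2/9}$, where $C$ is an absolute constant.

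*Proof.* (a) Let $s\in\mathcal S$ have norm one, and write $Ts=q/\omega$ and $M=m+\frac12$. Since $|Ts|\le2|y|^{-M}$, the function $\psi=-M^{-1}\log|Ts/2|$ is at least $\log|y|$. Also

$$U_\mu-\psi=(m^{-1}-M^{-1})\log|\omega|+M^{-1}\log|q/2|$$

is subharmonic. Thus $\psi\ge\varphi$, that is, $|\langle s,e_z\rangle|\le2e^{-Mu(z)}$.

(b) We use Hörmander's estimate in the following form. Let $\Psi$ be subharmonic in $\mathbb C$, and smooth with $\Delta\Psi>0$ near the compact support of a smooth function $b$. Then $\bar\partial E=b$ has a solution with

$$\iint|E|^2e^{-\Psi}\le C\iint|b|^2e^{-\Psi}/\Delta\Psi,$$

where $C$ is absolute. See Hörmander (1990), Lemma 4.4.1. Nonsmooth weights are reached by decreasing regularization and a weak limit, as in Theorem 4.4.2 there.

Let $F=Te_z$, regarded as a function of $\zeta$, and write $\eta=\operatorname{Im}\zeta$. By (2.2) and its analogue, $F$ vanishes for $\eta<0$ and is a multiple of $(\zeta-\bar z)^{-2m-1}$ for $\eta>0$. The map $w=(\zeta-z)/(\zeta-\bar z)$ carries the measure with density $|F|^2\eta^{2m-1}$ to one with density proportional to $(1-|w|^2)^{2m-1}$ on the unit disc. Moreover $|w|\ge\epsilon/3$ when $|\zeta-z|\ge\epsilon y$. Hence

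$$\iint_{|\zeta-z|\ge\epsilon y}|F|^2|\eta|^{2m-1}\le4a_m(1-\epsilon^2/9)^{2m}.\tag{2.7}$$

Choose a smooth cutoff $\chi$ equal to one on the disc of radius $\epsilon y$ about $z$, supported inside the disc of radius $2\epsilon y$, with $|\nabla\chi|\le2/(\epsilon y)$. The weight

$$\Psi=2\log|\omega|-(2m-1)\varphi=U_\mu+(2m-1)(U_\mu-\varphi)$$

is subharmonic, and $e^{-\Psi}\ge|\eta|^{2m-1}/|\omega|^2$. On the larger disc equality holds and $\Delta\Psi=(2m-1)/\eta^2$, so that $|\bar\partial\chi|^2/\Delta\Psi\le C$.

Solve $\bar\partial E=\omega F\,\bar\partial\chi$. By (2.7),

$$\iint|E/\omega|^2|\eta|^{2m-1}\le Ca_me^{-2m\epsilon^2/9}.$$

The function $q=\omega\chi F-E$ is entire, so Lemma 2.1 gives $q/\omega=Ts$ for some $s\in\mathcal S$. Finally $T(e_z-s)=(1-\chi)F+E/\omega$, and (2.1) and (2.7) complete the proof. □

The function $\rho$ has the following properties for every knot sequence. The first two are proved in Appendix A, and the third is immediate from (2.3).

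**Property 1.** The function $h$ is positive and real analytic on $(0,1)$. For $0<x<1$ and $y\ne0$, we have $u(x,y)>0$ if and only if $|y|<h(x)$.

**Property 2.** We have $\int_0^1\rho=d=\int_0^1K(x,x)\,dx$ and $\rho(x)\ge m/\{\pi\sqrt{x(1-x)}\}$. In particular, equality holds when there are no interior knots.

**Property 3.** Inserting a knot does not decrease $\rho$ at any point.

## 3. The asymptotically equivalent kernel

Write

$$H_\rho(t)=\frac{\sin\pi\rho t}{\pi t},\qquad \epsilon_m=\Big(\frac{\log m}{m}\Big)^{1/2}.$$

Note that $H_\rho(0)=\|H_\rho\|^2=\rho$. We shall use two assumptions.

**(3.1)** Let $0<\delta<1/2$ and $r>0$. The point $x$ is *$\delta$-regular at scale $r$* if

$$\mu[x-\delta r,\,x+\delta r]\le1-\delta,\qquad \mu[x-r,\,x-\delta r)\ge1,\qquad \mu(x+\delta r,\,x+r]\ge1 .$$

For a knot measure this says that the central interval holds at most $(1-\delta)m$ knots and each flanking interval holds at least $m$. An end point counts as $m$ knots. There is no condition on individual spacings or on distant knots.

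**(3.2)** There are a fixed positive continuous density $f$ on $[0,1]$ and numbers $\eta_n\to0$ such that

$$\Big|\frac1n\sum_{i=1}^ns(t_i)^2-\int_0^1s^2f\Big|\le\eta_n\|s\|^2\qquad\text{for all real }s\in\mathcal S .$$

By integration by parts and the $L_2$ Markov inequality, (3.2) holds if the Kolmogorov distance between the design and the distribution with density $f$ is $o(\ell_{\min}/m^2)$. Here $\ell_{\min}$ is the least positive knot spacing.

The main results are as follows.

**Theorem 3.1.** For each $\delta$ there are constants $C$ and $m_0$ with the following property. For every $m\ge m_0$, every knot sequence, and every $x$ that is $\delta$-regular at some scale $r$,

$$\int_{-\infty}^\infty\{K(x,t)-H_{\rho(x)}(x-t)\}^2dt\le C\epsilon_m\,\rho(x),\tag{3.3}$$

$$|K(x,t)-H_{\rho(x)}(x-t)|\le C\epsilon_m\,\rho(x)\qquad\text{for }|t-x|\le\delta r/8 .\tag{3.4}$$

Moreover $m/(\pi r)\le\rho(x)\le Cm/r$.

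In particular $K(x,x)=\rho(x)\{1+O(\epsilon_m)\}$. The dependence on the position of $x$ between two knots, which Huang and Studden found for cubic splines, is absent from the leading term.

**Theorem 3.2.** Let $m\to\infty$, let the knots vary arbitrarily with $m$, and assume (3.2). Fix $\delta$. Then, uniformly over points $x$ that are $\delta$-regular at some scale $r$, and over $|t-x|\le\delta r/8$,

$$K^{LSS}(x,t)=\frac{H_{\rho(x)}(x-t)}{f(x)}+o(\rho(x)),\qquad \operatorname{Var}\hat g(x)=\frac{\sigma^2\rho(x)}{nf(x)}\{1+o(1)\}.$$

Thus the least squares spline of large degree acts at $x$ as a sinc kernel smoother with bandwidth $1/\rho(x)$. Both theorems are proved in Appendix B.

## 4. Asymptotics

We first let the number of knots be at most proportional to the order.

**Theorem 4.1.** Let $m\to\infty$, and suppose that the knot measures converge weakly to some $\mu\in\mathcal M$. Let $h_\mu$ be given by (2.5), and let $E=\{x\in(0,1):\mu\{x\}<1\}$. Then $h_\mu$ is positive and real analytic on $E$. Uniformly for $x$ in compact subsets of $E$, and for bounded real $a$ and $b$,

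$$\frac{K(x,x)}m\to\frac1{\pi h_\mu(x)},\qquad \frac1{K(x,x)}K\Big(x+\frac a{K(x,x)},\,x+\frac b{K(x,x)}\Big)\to\frac{\sin\pi(a-b)}{\pi(a-b)} .$$

The set $E$ omits at most finitely many points of $(0,1)$. The limiting knot distribution may have gaps, atoms or a singular continuous part.

Now take the simple interior knots $j/k$, $0<j<k$. Let $\gamma$ solve

$$\gamma\coth\gamma=\frac{\pi^2k}{4m}.\tag{4.1}$$

If the right side exceeds one we take $\gamma>0$. If it is less than one we take $\gamma=i\theta$ with $0<\theta<\pi/2$. The case $\gamma=0$ and the removable singularities in (1.4) are understood by continuity. We shall see that the second equation in (1.4) maps $\mathbb R$ increasingly onto $0<x<1$. Thus (1.4) defines a function $\rho_*(x)$.

**Theorem 4.2.** Fix $0<\eta<1/2$ and let $\ell=\min(1,m/k)$. For equally spaced knots, every $x\in[\eta\ell,1-\eta\ell]$ is $(\eta/10)$-regular at scale $3\ell$. As $m\to\infty$,

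$$\rho(x)=\rho_*(x)\{1+O(m^{-1/2})\}$$

uniformly in these $x$ and in $k\ge1$. Consequently Theorems 3.1 and 3.2 hold at these points with $\rho_*$ in place of $\rho$ in the kernel and variance approximations.

When there are many more knots than the order, the effect of the boundary is confined to a layer whose width is of the order of $m$ cells.

**Theorem 4.3.** For equally spaced knots let $m\to\infty$ and $m/k\to0$, and put $x=vm/k$ with $v>0$ fixed. Then $K(x,x)/k\to R(v)$, where $R=R(v)>1$ is the unique solution of

$$v=\frac2{\pi^2}\,\frac{\log(R-1)}{R(R-2)} .\tag{4.2}$$

The right side is defined by continuity at $R=2$.

Proofs are in Appendix C.

## 5. Some remarks

**1. The boundary layer.** Under a uniform design satisfying (3.2), $R(v)$ is the limiting factor by which the boundary inflates the variance. The variance is doubled at $m/\pi^2$ cells from the end. From (4.2),

$$R(v)\sim\frac1\pi\Big(\frac{\log(1/v)}v\Big)^{1/2}\quad(v\to0),\qquad R(v)-1\sim e^{-\pi^2v/2}\quad(v\to\infty).$$

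The singularity is therefore stronger than that of the arcsine law, by the square root of a logarithm.

The second relation corresponds to a decay rate of $\pi^2/(2m)$ per cell, which is $1.234$ for $m=4$. For comparison, the leading root $r_1=-0.5353$ in Huang and Studden (1992) gives $-2\log|r_1|=1.250$.

**2. Variable knots.** When the order is comparable to the number of knots, the bandwidth cannot be read from the local knot spacing. By Theorem 4.1, the limiting variance function is analytic even across a jump of the knot density.

Nor is $\rho$ the knot density plus $m$ times the arcsine density, although that sum has the right total mass. For equally spaced knots with $k=m$, (4.1) gives $\gamma=2.429$ and $\rho_*(1/2)=1.175\,k$. The sum would give $1.637\,k$.

**3. What is not proved.** Condition (3.1) excludes the end points and the immediate neighborhood of a cluster of nearly $m$ knots, and we make no claim there. We have not shown that the rate $\epsilon_m$ is best possible, and we have not studied the bias.

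## Appendix A

This appendix describes the free boundary. For $a<b$, define $\psi_{a,b}$ to be

- $\log\{|z-a||z-b|/(b-a)\}$ on the disc with diameter $[a,b]$;
- $\log|y|$ on the rest of the strip $a\le x\le b$;
- $\log|z-a|$ for $x<a$, and $\log|z-b|$ for $x>b$.

We have $|z-a||z-b|\ge(b-a)|y|$, with equality on the circle. Hence $\psi_{a,b}\ge\log|y|$, and $\psi_{a,b}$ is $C^1$ and superharmonic away from $a$ and $b$. Near these points it differs from $\log|z-a|$ and $\log|z-b|$ by bounded functions. So it satisfies (2.3) for the measure $\delta_a+\delta_b$.

Let $D=\{z:0<x<1,\ |y|<h(x)\}$, let $D^+=D\cap\{y>0\}$, and let $\Sigma=\{w:-\pi/2<\operatorname{Im}w<0\}$.

**Lemma A.1.** Let $\mu$ be a knot measure.

(i) For $0<x<1$ and $y>0$ we have $y|\nabla\varphi|^2\le\varphi_y$. Hence $0\le\varphi_y\le1/y$ and $|\varphi_x|\le1/(2y)$ there.

(ii) $D$ is an open set containing $(0,1)$, and $U_\mu-\varphi$ is harmonic in $D$. At the nonreal points of the strip $0\le x\le1$ outside $D$, we have $u=0$.

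(iii) There are functions $A$ and $B$, analytic for $|\operatorname{Im}w|<\pi/2$ and real on $\mathbb R$, such that $\operatorname{Re}B>0$ everywhere and $\operatorname{Im}A<0$ in $\Sigma$. The function $Z=A+iB$ maps $\Sigma$ conformally onto $D^+$, and $\varphi_x-i\varphi_y=1/(iB(w))$ at $Z(w)$. On $\mathbb R$ we have $A'>0$, $A(\mathbb R)=(0,1)$ and $h\circ A=B$.

*Proof.* Since $\varphi\le\psi_{0,1}$, the function $u$ vanishes in the strip outside the open disc with diameter $[0,1]$. At a real point other than $0$ and $1$, the function $U_\mu-\log|y|$ tends to $+\infty$, because the atom there is less than one. Poisson modification then shows that $U_\mu-\varphi$ is harmonic near such a point.

For the moment let $D$ denote the bounded open set $(0,1)\cup\{0<x<1,\ u>0\}$. The function $G=\varphi_x-i\varphi_y$ is analytic in $D^+$. At nonreal boundary points $\nabla u=0$, so that $G=-i/y$.

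*The end points.* Near $0$ the function $\chi=\log|z|-\varphi$ is subharmonic. It is nonnegative because $\log|z|$ is admissible, and it vanishes on the imaginary axis away from $0$. The maximum principle in the two half discs gives $\chi\le C|z|$.

Where $u=0$ we have $\chi=\log(|z|/|y|)$, so $|y|\ge|z|/2$ at such points near $0$. Thus $0\le\Delta\chi\le4/|z|^2$ in a punctured neighborhood of $0$. The interior gradient estimate on a disc of radius $|z|^{3/2}$ gives

$$G=1/z+O(|z|^{-1/2})\qquad(z\to0).\tag{A.1}$$

The same holds at $1$. The constants in this step may depend on $\mu$.

*The inequality.* The function $\varphi_y$ is harmonic in $D^+$ and equals $1/y$ on the nonreal boundary. Its lower limit on $(0,1)$ is nonnegative, since $\partial_yU_\mu\ge0$ and $U_\mu-\varphi$ is even and harmonic there. By (A.1), its negative part near $0$ is of smaller order than the positive harmonic function $\operatorname{Re}(-iz)^{-3/4}$, and similarly at $1$. The minimum principle gives $\varphi_y>0$ in $D^+$.

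It follows that $X=z-1/G$ is analytic in $D^+$, with

$$\operatorname{Im}X=y-\varphi_y/|\nabla\varphi|^2\le y .$$

On the nonreal boundary $X=x$. By the maximum principle $\operatorname{Im}X\le0$, which is (i) in $D^+$. Where $u=0$, (i) holds with equality.

In particular $u$ is nonincreasing in $y>0$. So $D$ is the set defined before the lemma, and (ii) follows. The function $X$ is not constant, since it tends to $0$ at $0$ and to $1$ at $1$. Hence $\operatorname{Im}X<0$ in $D^+$.

*The parametrization.* The domain $D$ is simply connected and symmetric. Let $Z$ map the strip $-\pi<\operatorname{Im}w<0$ conformally onto $D$, taking the midline increasingly onto $(0,1)$. On $\Sigma$ put $A=X\circ Z$ and $B=-i/(G\circ Z)$. Then $Z=A+iB$, $\operatorname{Im}A<0$ and $\operatorname{Re}B>0$.

As $w$ tends to a real point, $Z(w)$ approaches $\partial D$. The boundary values of $G$, together with (A.1), show that $\operatorname{Im}A$ and $\operatorname{Im}B$ tend to zero. By reflection, $A$ and $B$ extend to $|\operatorname{Im}w|<\pi/2$. On $\mathbb R$ we have $B>0$ by the minimum principle, and $A'>0$ by Hopf's lemma.

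By Lindelöf's theorem, $Z$ tends to $0$ and $1$ at the two ends of the line $\operatorname{Im}w=-\pi/4$. So $B\to0$ at the ends of this line and, by Harnack's inequality, at the ends of $\mathbb R$. Since $Z(\mathbb R)\subset\partial D$, and the only real points of $\partial D$ are $0$ and $1$, we get $A(\mathbb R)=(0,1)$.

Thus $Z(\mathbb R)$ is a graph over $(0,1)$ that does not meet $D$. The points just below it lie in $Z(\Sigma)$, because $A'>0$. It is therefore the graph of $h$. □

*Proof of Properties 1 and 2.* Property 1 is contained in the lemma. The lower bound for $\rho$ follows from $\varphi\le\psi_{0,1}$.

For the total mass, apply the divergence theorem to $\nabla\varphi$ in $D$, with small discs about $0$ and $1$ removed. The flux through the two graphs tends to $2\int dx/h$. Near $0$ the domain $D$ contains all points with $x>0$ and $\log(|z|/|y|)>C|z|$, so its opening angle there is $\pi$. By (A.1), the outward flux through each small arc tends to $-\pi$. Hence

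$$2\int_0^1 \frac{dx}{h}-2\pi=2\pi\mu((0,1))=2\pi\,\frac{d-m}{m},$$

which gives $\int\rho=d$. □

**Lemma A.2.** Suppose that $\mu\in\mathcal M$ satisfies (i)–(iii) of Lemma A.1, and that $x_0$ is $\delta$-regular at scale $r$. Let $J_j=\{x:|x-x_0|\le2^{-j}\delta r\}$. There are positive constants $c$ and $C$, depending only on $\delta$, such that for $x\in J_2$

$$cr\le h(x)\le r,\qquad |h'(x)|\le C,\tag{A.2}$$

$$u(x,h(x)e^{-s})\ge c\min(s,s^2),\qquad s>0 .\tag{A.3}$$

Moreover $h$ extends analytically to the disc of radius $cr$ about $x$, where $|h|\le Cr$.

*Proof.* A dilation changes $\varphi$ and $\log|y|$ by the same constant, so we may take $r=1$. Note that $J_0$ lies in the interior of the basic interval.

*Upper bound.* Choose probability measures $\mu_-\le\mu$ and $\mu_+\le\mu$ on the two flanking intervals in (3.1). The function $\iint\psi_{a,b}\,d\mu_-(a)\,d\mu_+(b)$ is admissible. It equals $\log|y|$ when $x\in J_0$ and $|y|\ge1$. Hence $h\le1$ on $J_0$.

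*Lower bound.* Let $x\in J_1$, and suppose that $y_1=h(x)<R=\delta/2$. Let $M(t)$ be the mean of $\varphi$ on the circle of radius $t$ about $x$. By (i), $M(y_1)\le\log y_1+\frac12$. Since $\Delta\varphi\le2\pi\mu$, Jensen's formula gives

$$M(R)\le M(y_1)+(1-\delta)\log(R/y_1).$$

On the other hand $\varphi\ge\log|y|$ gives $M(R)\ge\log(R/2)$. Therefore $\delta\log(R/y_1)\le\frac12+\log2$, and $h\ge c$ on $J_1$.

*Smoothness.* For real $\tau$ and $|w-\tau|\le1$,

$$|B(w)|+|B'(w)|\le CB(\tau),\qquad |A'(w)|\le CA'(\tau).\tag{A.4}$$

The first bound holds because $\operatorname{Re}B>0$. For the second, put $\zeta=2(w-\tau)/\pi$. The function $A(w)-A(\tau)$ is typically real for $|\zeta|<1$. So $(1-\zeta^2)\{A(w)-A(\tau)\}/\zeta$ has positive real part, by Rogosinski's theorem (Duren, 1983, Chapter 2), and the bound follows.

Let $I=A^{-1}(J_2)\subset\mathbb R$. For $\tau\in I$, the curve $\theta\mapsto Z(\tau-i\theta)$, $0\le\theta\le\pi/2$, joins a point at height at least $c$ above $J_2$ to the real axis. Its part in $W=\{z\in D^+:x\in J_1\}$ thus has length at least $c$. By the Cauchy–Schwarz inequality,

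$$c\,|I|\le\int_I\int_0^{\pi/2}|Z'|^2\,1_W(Z)\,d\theta\,d\tau\le\operatorname{area}(W)\le\delta .$$

So $|I|\le C$. Since $A$ increases by $\delta/2$ on $I$, we have $A'\ge c$ at some point of $I$, and hence on all of $I$ by (A.4). Also $B\le1$ on $I$. Therefore $|h'|=|B'|/A'\le C$ on $J_2$.

Fix $\tau\in I$ and let $x=A(\tau)$. On the unit disc about $\tau$, both $|A'|$ and $|Z'|$ are at most $CA'(\tau)$. At the center, both are at least $A'(\tau)\ge c$. So $A$ and $Z$ have analytic local inverses on discs of radius $c$ about $x$ and $z_0=x+ih(x)$ respectively. The function $B\circ A^{-1}$ is the required extension of $h$.

*Growth of $u$.* On a disc of radius $c$ about $z_0$, the function $X=A\circ Z^{-1}$ satisfies $|X'|\le C$. Also $\operatorname{Re}X'(z_0)=1/(1+h'(x)^2)\ge c$. By Cauchy's estimate, $\operatorname{Re}X'$ is bounded below on a disc of radius $c_1$. Hence

$$V:=-\operatorname{Im}X(x+iy)\ge c\,(h(x)-y)\qquad\text{for }0<h(x)-y<c_1 .$$

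Since $V>0$, the corresponding point $w$ lies in $\Sigma$. By (iii),

$$\varphi_y=\operatorname{Re}(1/B)\le1/\operatorname{Re}B=1/(y+V).$$

Thus $-yu_y\ge V/(y+V)\ge c(h(x)-y)$. This proves (A.3) for small $s$. Since $u$ is monotone in $y$, it proves (A.3) on every bounded range of $s$.

Finally, a disc of radius $c_2$ about the real point $x$ lies in $D$, and $\varphi-U_{\mu|J_0}$ is harmonic in it. This harmonic function is at least $\log|y|-C$. By the mean value property it is at least $-C$ on the disc of half the radius. As $U_{\mu|J_0}\ge(1-\delta)\log y$ for $0<y<1$, we obtain $u(x,y)\ge\delta\log(1/y)-C$ for $y<c_2/2$. This gives (A.3) for large $s$. □

## Appendix B

*Proof of Theorem 3.1.* Denote the regular point by $x_0$. Let $x\in J_3$, and write $h=h(x)$ and $\rho=\rho(x)$. Constants depend only on $\delta$. The bounds on $\rho$ are those of (A.2).

Let $\Gamma(t)=\int_t^\infty s^{m-1}e^{-s}ds/(m-1)!$. For $y>0$ define $\Phi_y\in L_2(\mathbb R)$ by

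$$\hat\Phi_y(\lambda)=e^{-i\lambda x}\,\Gamma(y|\lambda|).$$

These functions are dilates about $x$ of an integrable function with integral one. Splines in $\mathcal S$ are bounded and continuous at $x$, so $P\Phi_y\to K_x$ as $y\to0$. Comparison of Fourier transforms gives

$$-\partial_y\Phi_y=\frac m\pi\,y^{-3/2}\operatorname{Re}\big(i^{m+1}e_{x+iy}\big).\tag{B.1}$$

Put $\epsilon=L\epsilon_m$, where $L=L(\delta)$ is large. Take $m_0$ large, in particular so that $\epsilon\le1/4$. Set $a=he^{-\epsilon}$, $b=he^{\epsilon}$ and $b'=h/\epsilon$.

*High frequencies.* By (B.1), Proposition 2.1(a) and (A.3),

$$\|K_x-P\Phi_a\|\le mh^{-1/2}\int_\epsilon^\infty e^{s/2-cm\min(s,s^2)}ds\le Ch^{-1/2}\le C(\rho/m)^{1/2}.\tag{B.2}$$

*Low frequencies.* If $b\le y\le b'$, then $y-h\ge\epsilon y/2$ and $\epsilon y\le r$. By (A.2), for a small enough $c$, the disc of radius $2c\epsilon y$ about $x+iy$ lies above the graph of $h$. Proposition 2.1(b) gives $\|(I-P)e_{x+iy}\|\le C/m$ when $L$ is large. By (B.1),

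$$\|(I-P)(\Phi_b-\Phi_{b'})\|\le Ch^{-1/2}\le C(\rho/m)^{1/2}.\tag{B.3}$$

*The remaining frequencies.* The gamma distribution with survival function $\Gamma$ has mean $m$ and variance $m$. Hence $\|\Phi_{b'}\|^2\le m/(\pi b')=\epsilon\rho$. For $y=a$ and $y=b$,

$$\int_0^\infty\big|\Gamma(y\lambda)-1_{\{\lambda<\pi\rho\}}\big|\,d\lambda\le\frac{\sqrt m+|m-\pi\rho y|}{y}\le C\epsilon\rho .\tag{B.4}$$

The function $H=H_\rho(\cdot-x)$ has Fourier transform $e^{-i\lambda x}1_{\{|\lambda|<\pi\rho\}}$, and the integrand in (B.4) is at most one. So $\|\Phi_a-H\|^2$ and $\|\Phi_b-H\|^2$ are at most $C\epsilon\rho$. Now (3.3) follows, for every $x\in J_3$, from the identity

$$K_x-H=(K_x-P\Phi_a)+P(\Phi_a-\Phi_b)-(I-P)(\Phi_b-\Phi_{b'})-(I-P)\Phi_{b'}+(\Phi_b-H).$$

*The pointwise bound.* Write $\Phi^x$ for the function $\Phi_a$ attached to $x$. We have $\|(I-P)\Phi^x\|^2\le\|\Phi^x-K_x\|^2\le C\epsilon\rho$. For $x,t\in J_3$, the numbers $\rho(x)$ and $\rho(t)$ are comparable. So (B.2) gives

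$$K(x,t)=\langle K_x,K_t\rangle=\langle P\Phi^x,P\Phi^t\rangle+O(\epsilon\rho)=\langle\Phi^x,\Phi^t\rangle+O(\epsilon\rho).$$

By (B.4), $\langle\Phi^x,\Phi^t\rangle=H_{\tilde\rho}(x-t)+O(\epsilon\rho)$, where $\tilde\rho=\min\{\rho(x),\rho(t)\}$.

If $|x-t|\le\epsilon r$, then (A.2) gives $|H_{\tilde\rho}-H_\rho|\le|\tilde\rho-\rho|\le C\epsilon\rho$. Otherwise both sinc kernels are at most $1/(\epsilon r)\le C\epsilon\rho$ in absolute value at $x-t$. This proves (3.4). □

*Proof of Theorem 3.2.* Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product, and put $s_0=K^{LSS}(x,\cdot)-K_x/f(x)\in\mathcal S$. For real $s\in\mathcal S$, the two reproducing properties and (3.2) give

$$\langle s_0,s\rangle_n=\int_0^1K_x\,s\,\{1-f/f(x)\}+O(\eta_n\|K_x\|\|s\|).$$

By Property 2, $\rho(x)\ge2m/\pi\to\infty$. So (3.3) and the uniform continuity of $f$ imply $\|K_x\{1-f/f(x)\}\|=o(\rho(x)^{1/2})$.

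Taking $s=s_0$ and using (3.2) again, we get $\|s_0\|=o(\rho(x)^{1/2})$. For $|t-x|\le\delta r/8$, the preceding proof gives $K(t,t)\le C\rho(x)$. Hence $|s_0(t)|\le\|s_0\|K(t,t)^{1/2}=o(\rho(x))$. The theorem follows from (3.4) and the identity $\operatorname{Var}\hat g(x)=\sigma^2K^{LSS}(x,x)/n$. □

## Appendix C

**Lemma C.1.** If $\mu_j\to\mu$ weakly, with all the measures in $\mathcal M$, then $\varphi_{\mu_j}\to\varphi_\mu$ locally uniformly off the real axis.

*Proof.* Let $(\mu',\mu'')$ be either $(\mu_j,\mu)$ or $(\mu,\mu_j)$, and fix $0<\theta<1$. Define $\kappa$ by

$$(1-\kappa)|\mu''|-\theta|\mu'|=1-\theta .$$

Then $\kappa\to\kappa_0=(1-\theta)(1-1/|\mu|)\in(0,1)$. Consider

$$\psi=\theta\varphi_{\mu'}+\{(1-\kappa)U_{\mu''}-\theta U_{\mu'}\}+(1-\theta).$$

For large $j$, the function $U_{\mu''}-\psi$ is subharmonic. We check that $\psi\ge\log|y|$.

By (2.4), $\psi\ge\log|z|-C$ for $|z|\ge3$. Since $\mu$ has no atom above one, all intervals of some fixed length have $\mu''$-mass at most $1+\kappa_0/4$ for large $j$. With (2.4), this gives $\psi\ge(1-\kappa_0/2)\log|y|-C$ for $|z|\le3$ and $|y|\le1$. So $\psi\ge\log|y|$ for $|y|\le y_0$, where $y_0>0$ does not depend on $j$.

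The expression in braces is the potential of a signed measure of mass exactly $1-\theta$, which converges weakly to $(1-\theta)\mu/|\mu|$. It therefore converges to $(1-\theta)U_\mu/|\mu|$, uniformly on every set $|y|\ge y_1>0$. As $U_\mu/|\mu|\ge\log|y|$, the function $\psi$ is admissible for $\mu''$ when $j$ is large. Consequently

$$\varphi_{\mu''}-\varphi_{\mu'}\le(1-\theta)\{U_\mu/|\mu|-\log|y|+1\}+o(1).$$

Let $j\to\infty$ and then $\theta\to1$. □

*Proof of Theorem 4.1.* Given a compact subset of $E$, there is a $\delta$ such that all points of a neighborhood of it are $\delta$-regular at scale $1$ for large $m$. Let $h_m$ be the function (2.5) for the $m$-th knot measure.

Let $x_m\to x$ in the compact set, and let $y_*$ be a limit point of $h_m(x_m)$. By (A.2), $y_*>0$. Lemma C.1 gives $u_\mu(x,y_*)=0$. With (A.3), it also gives $u_\mu(x,y)>0$ for $0<y<y_*$. Hence $y_*=h_\mu(x)$.

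So $h_m\to h_\mu$ locally uniformly on $E$. The limit is analytic by Lemma A.2 and Montel's theorem. The two limits in the theorem now follow from (3.4). □

**Lemma C.2.** Let $\alpha=k/m$ and $\mu_*=\delta_0+\delta_1+\alpha\,dx|_{[0,1]}$. Then (i)–(iii) of Lemma A.1 hold for $\mu_*$, with

$$A(w)=\frac12+\frac12\,\frac{\sinh2w-(w/\gamma)\sinh2\gamma}{\cosh2w-\cosh2\gamma},\qquad B(w)=\frac{\cosh\gamma}{\pi\alpha(\cosh\gamma+\cosh w)} .$$

In particular $m/(\pi h_{\mu_*})=\rho_*$.

*Proof.* Both functions are analytic and bounded on $|\operatorname{Im}w|\le\pi/2$ and real on $\mathbb R$, and $\operatorname{Re}B>0$. As $\tau=\operatorname{Re}w\to-\infty$, we have $A=O(|\tau|e^{-2|\tau|})$, while $|B|$ is of exact order $e^{-|\tau|}$. The same holds for $1-A$ and $B$ as $\tau\to+\infty$.

On the line $w=\tau-i\pi/2$,

$$\operatorname{Im}A=-\frac{\pi\sinh\gamma\cosh\gamma}{4\gamma(\cosh^2\gamma+\sinh^2\tau)},\qquad \operatorname{Re}B=\frac{\cosh^2\gamma}{\pi\alpha(\cosh^2\gamma+\sinh^2\tau)} .$$

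By (4.1) these add to zero, so $Z=A+iB$ is real on that line. The maximum principle gives $\operatorname{Im}A<0$ in $\Sigma$, and Hopf's lemma gives $A'>0$ on $\mathbb R$.

Thus $Z(\mathbb R)$ is the graph of a positive function $\tilde h$ on $(0,1)$. Let $D=\{0<x<1,\ |y|<\tilde h(x)\}$. The image of $\partial\Sigma$ winds once around the points of $D^+$, and zero times around the nonreal points outside its closure. By the argument principle, $Z$ maps $\Sigma$ conformally onto $D^+$.

Define a harmonic function $\tilde\varphi$ on $D^+$ by $\tilde\varphi_x-i\tilde\varphi_y=1/(iB\circ Z^{-1})$. On the graph its gradient is that of $\log y$, and we fix the constant so that $\tilde\varphi=\log y$ there. Extend $\tilde\varphi$ evenly to $D$. Extend it further by $\log|y|$ on the rest of the strip, by $\log|z|$ for $x<0$, and by $\log|z-1|$ for $x>1$.

In $D^+$ we have $y=\operatorname{Re}B+\operatorname{Im}A<\operatorname{Re}B$, so

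$$y|\nabla\tilde\varphi|^2=y/|B|^2<\operatorname{Re}(1/B)=\tilde\varphi_y .$$

Hence $\tilde\varphi_y<1/y$, and $\tilde\varphi>\log|y|$ in $D$. On $(0,1)$ we have $\tilde\varphi_y(x,0+)=\operatorname{Re}(1/B)=\pi\alpha$, so $U_{\mu_*}-\tilde\varphi$ is harmonic in $D$.

Off $[0,1]$, the function $\tilde\varphi$ is $C^1$ and superharmonic. The orders of $A$ and $B$ give (A.1) for $\tilde\varphi$ at both end points, so $U_{\mu_*}-\tilde\varphi$ is bounded near them. These singularities are removable, and $\tilde\varphi$ is admissible.

If $\psi$ is admissible, then $\tilde\varphi-\psi$ is subharmonic and bounded above in $D$. Its upper limit is at most zero on $\partial D\setminus\{0,1\}$, so $\tilde\varphi\le\psi$ in $D$. Therefore $\tilde\varphi=\varphi_{\mu_*}$ on the strip $0\le x\le1$, and $\tilde h=h_{\mu_*}$. □

*Proof of Theorem 4.2.* Let $\mu$ be the knot measure, $r=3\ell$ and $\delta=\eta/10$. Under either $\mu$ or $\mu_*$, the central interval in (3.1) has mass at most $0.3+1/m$. Each flanking interval either contains an end point or has mass at least $2-1/m$. So $x$ is $\delta$-regular at scale $r$ for both measures, and Lemma A.2 applies to both. A star will mark the quantities belonging to $\mu_*$.

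Consider the error of the trapezoidal rule,

$$Q(z)=\tfrac12\log|z|+\sum_{j=1}^{k-1}\log|z-j/k|+\tfrac12\log|z-1|-k\int_0^1\log|z-t|\,dt .$$

A cell at distance $j/k$ from $z$, with $j\ge1$, contributes $O(j^{-2})$. The nearer cells contribute $O(1)$, apart from the term of the nearest knot. Hence

$$-C-\log^+\frac1{k|y|}\le Q\le C,\qquad \frac{\Delta Q}{2\pi m}=\mu-\mu_*+\frac{\delta_0+\delta_1}{2m}.\tag{C.1}$$

It follows that $\varphi+(C-Q)/m$ is admissible for $\mu_*$.

For the other direction, let $\mu_\pm\le\mu$ be as in the proof of Lemma A.2, and let $\psi_0$ be the potential of $(\mu_-+\mu_+)/2$. Every point of the plane is at distance at least $\delta r$ from one of the two flanking intervals. So

$$\psi_0\ge\log|y|+\tfrac12\log^+(\delta r/|y|).$$

Put

$$\psi=\Big(1-\frac2m\Big)\Big(\varphi_*+\frac Qm\Big)+\frac2m\psi_0+\frac{C'}m .$$

Since $r\ge1/k$, (C.1) shows that $\psi\ge\log|y|$ for a suitable $C'=C'(\delta)$. Also

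$$\frac{\Delta\psi}{2\pi}\le\Big(1-\frac2m\Big)\Big(1+\frac1{2m}\Big)\mu+\frac\mu m\le\mu .$$

So $\psi$ is admissible for $\mu$.

The two comparisons give $|u(x,y)-u_*(x,y)|\le C/m$ for $cr\le y\le r$. Take $y=\min\{h(x),h_*(x)\}$. One of $u$ and $u_*$ vanishes there, and (A.3) applied to the other gives $|\log\{h(x)/h_*(x)\}|\le Cm^{-1/2}$.

Finally $\|H_\rho-H_{\rho_*}\|^2=|\rho-\rho_*|$ and $\sup|H_\rho-H_{\rho_*}|\le|\rho-\rho_*|$. So $\rho_*$ may replace $\rho$ in the approximations. □

*Proof of Theorem 4.3.* By Theorems 3.1 and 4.2, it suffices to find the limit of $\rho_*(x)/k$. Here $\gamma\to\infty$, and the second equation of (1.4) can be written

$$2x-1=\frac{(w+\gamma)\coth(w+\gamma)-(w-\gamma)\coth(w-\gamma)}{2\gamma}.$$

Put $w=\theta-\gamma$. By (4.1), locally uniformly in $\theta$,

$$\frac{kx}m\to\frac{\theta(1+\coth\theta)}{\pi^2}=\frac{2\theta}{\pi^2(1-e^{-2\theta})},\qquad \frac{\rho_*}k\to1+e^{-\theta}.$$

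The first limit increases strictly from $0$ to $\infty$ as $\theta$ runs over $\mathbb R$. Setting $R=1+e^{-\theta}$ gives (4.2). □
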